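# Speed Up & Search for Profit: Online Deadline Scheduling with a Raised Speed Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Cord-Landwehr, Kling, and Mallmann-Trenn, in which a speed-scalable processor with a sleep state minimizes energy plus the value of unfinished jobs. With a maximum speed $T$, their competitive ratio grows linearly in the largest value density $\delta_{\max}$. We determine how far this dependence can be reduced if the online scheduler may run at speed $\sigma T$ for a fixed $\sigma>1$, knows $\delta_{\max}$, and may abandon jobs.

Let $\Lambda=\delta_{\max}T/P(T)\ge1$, where $P(s)=s^\alpha+\beta$ with $\alpha\ge2$ is the power function. Let $\sigma_1,\sigma_2,\sigma_3,\sigma_4,\ldots=1,\frac32,\frac95,2,\ldots$ be the values of the classical game of guessing a number from the answers "too high" and "too low". We prove that for $\sigma_{k-1}<\sigma\le\sigma_k$ the optimal competitive ratio is $\Theta(\Lambda^{1/k})$. The lower bound holds for randomized algorithms, the matching algorithm is deterministic, and the constants depend only on $\alpha$ and $\sigma$. Thus every speed-up brings the dependence down to at most a square root, but no constant speed-up makes it subpolynomial. We also show that for $\sigma>3/2$, schedulers that commit to jobs on arrival are polynomially worse than optimal.

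## 1 Introduction

A provider of computing services pays for energy, and it loses revenue whenever a job misses its deadline. If the processor can run arbitrarily fast, these two costs can be traded smoothly, since a sufficiently valuable job can always be rescued by spending more energy. A maximum speed removes this option. Time given to a cheap job cannot be bought back, and one wrong decision may cost the most valuable job in the system.

Cord-Landwehr, Kling, and Mallmann-Trenn [4] study this trade-off for a processor with both speed scaling and a sleep state. Their guarantee for the speed-bounded case grows linearly with the jobs' value densities. A natural remedy is to equip the processor with some reserve speed. We determine what any fixed reserve is worth.

**History & Related Work.** Speed scaling with deadlines goes back to Yao, Demers, and Shenker [16], and Irani, Shukla, and Gupta [7] combined it with a sleep state. Job values were introduced by Pruhs and Stein [13], who maximize profit using resource augmentation, and by Chan, Lam, and Li [2], who minimize energy plus lost value. With unbounded speed and no sleep state, the latter objective admits ratios that depend only on $\alpha$ [2, 10]; see also [14].

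For a maximum speed $T$, Chan et al. identified the *penalty ratio* $\Gamma=\delta_{\max}^{1/(\alpha-1)}/T$ as the relevant parameter and proved a lower bound of $\Omega(\Gamma^{\alpha-2+1/\alpha})$. Cord-Landwehr et al. added a sleep state and obtained the ratio
$$\alpha^\alpha(1+2\Gamma^{\alpha-1})+\delta_{\max}\,s_{\rm cr}/P(s_{\rm cr})$$
for $\Gamma>1$, where $s_{\rm cr}$ minimizes $P(s)/s$. They showed that the last term is unavoidable for what they call rejection-oblivious algorithms. They conjectured that it helps to use past decisions or to reject jobs after starting them. In both papers, the online and offline schedulers have the same maximum speed.

Extra speed has been studied extensively for overloaded systems without energy costs. Kalyanasundaram and Pruhs [9] showed that speed $1+\varepsilon$ suffices to *collect* a constant fraction of the optimal value. Such a guarantee gives no bound on the ratio of *lost* values. To collect the full optimal value, speed $O(\log\xi)$ suffices (Lam and To [12]) and speed $\Omega(\log\log\xi)$ is necessary (Chrobak et al. [3]), where $\xi$ is the ratio between the largest and smallest value density. The result of Chrobak et al. is the closest precursor of our lower bound, and we share its strategy of making earlier jobs negligible by raising value densities. We are not aware of a tight bound on the lost value at a given constant speed-up, with or without energy.

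The number guessing game is discussed by Dresher [5], Gilbert [6], and Johnson [8]. Its pure strategies are binary search trees. We use their theory as developed by Knuth [11] and Yao [15].

**Our Contribution.** We compare an online scheduler of maximum speed $\sigma T$ with an offline scheduler of maximum speed $T$. The online scheduler knows an upper bound $\delta_{\max}$ on the value densities. Our parameter is
$$\Lambda:=\frac{\delta_{\max}T}{P(T)}=\frac{\Gamma^{\alpha-1}}{1+\beta/T^\alpha},$$
which we assume to be at least $1$. Let $\sigma_k$ be the value of the guessing game on $k$ numbers. For every $\sigma>1$, we determine the optimal deterministic and randomized competitive ratio up to factors depending only on $\alpha$ and $\sigma$ (Corollary 1).

| Speed-up | Optimal ratio |
|---|---|
| $1<\sigma\le 3/2$ | $\Theta(\Lambda^{1/2})$ |
| $3/2<\sigma\le 9/5$ | $\Theta(\Lambda^{1/3})$ |
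| $9/5<\sigma\le 2$ | $\Theta(\Lambda^{1/4})$ |
| $\sigma_{k-1}<\sigma\le\sigma_k$ | $\Theta(\Lambda^{1/k})$ |

Both bounds hold for every static power and every wake-up cost, so they also cover the model of [2]. The exponent $1/k$ is of order $2^{-\sigma}$. The characterization does not include $\sigma=1$.

The two bounds come from the two players of the game. The quadrangle inequality for optimal search trees turns the hider's optimal strategy into a hard job sequence. The guesser's optimal strategy becomes a scheduler that operates one virtual machine per tree node.

Our scheduler uses past decisions and abandons started jobs. In Section 5 we show that every scheduler that commits on arrival has ratio $\Omega(\Lambda^{1/\lceil\sigma\rceil})$. Hence, for $\sigma>3/2$, late rejection gives a polynomial improvement, in line with the conjecture of [4]. We also show that knowledge of $\delta_{\max}$ cannot be dropped in general, and we obtain tight bounds for minimizing lost value alone.

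## 2 Model & Preliminaries

An awake processor at speed $s$ draws power $P(s)=s^\alpha+\beta$, where $\alpha\ge2$ and $\beta\ge0$. We call the energy due to $s^\alpha$ *dynamic* and the energy due to $\beta$ *static*. A sleeping processor draws no power and does no work. The processor starts asleep, and each wake-up costs $\gamma\ge0$.

An instance is a finite set of jobs. Job $j$ becomes known at its release time $r_j\ge0$. It has a deadline $d_j>r_j$, work $w_j>0$, value $v_j\ge0$, and *value density* $\delta_j=v_j/w_j\le\delta_{\max}$. It is finished if it receives $w_j$ units of work in its *window* $[r_j,d_j)$. Preemption is free. The cost of a schedule is its energy plus the value of its unfinished (*rejected*) jobs.

An online algorithm with *speed-up* $\sigma$ may use speeds in $[0,\sigma T]$ and pays for them according to the same function $P$. It is $c$-competitive if, on every instance, its expected cost is at most $c$ times the cost of any schedule with speeds in $[0,T]$. Instances do not depend on the algorithm's random choices.

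Dividing work and speeds by $T$ and costs by $T^\alpha$ leaves $\Lambda$ unchanged. We therefore assume
$$T=1,\qquad p:=P(1)=1+\beta,\qquad \delta_{\max}=\Lambda p,\qquad\Lambda\ge1.$$

A job set is *feasible* if it can be finished at unit speed. We use two standard facts.

**Fact 1.** A job set is feasible if and only if, for every interval $I$, the jobs with windows in $I$ have total work at most $|I|$. If a job set can be finished under a given speed function, then earliest deadline first (EDF) finishes it under that function.

**Fact 2 (Average Rate [16, 1]).** If a schedule with speed function $s$ finishes a job set $J$, then
$$\int\Bigl(\sum_{j\in J:\,t\in[r_j,d_j)}\frac{w_j}{d_j-r_j}\Bigr)^\alpha dt\le2^{\alpha-1}\alpha^\alpha\int s(t)^\alpha\,dt .$$

**Search Trees & the Guessing Game.** A hider picks a key from $\{1,\dots,k\}$. A guesser names keys until she hits it, learning after each miss whether the guess was too high or too low. Her strategy is a binary search tree $\mathcal T$, and finding key $m$ takes $\operatorname{depth}_{\mathcal T}(m)$ guesses, where the root has depth $1$. By the minimax theorem, the value of the game is
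$$\sigma_k:=\min_\lambda\max_m\sum_{\mathcal T}\lambda_{\mathcal T}\operatorname{depth}_{\mathcal T}(m)=\max_\ell\min_{\mathcal T}\sum_m\ell_m\operatorname{depth}_{\mathcal T}(m).\tag{1}$$
Here $\lambda$ ranges over distributions on trees and $\ell$ over distributions on keys. A basic solution of the corresponding linear program gives an optimal $\lambda$ supported on at most $k$ trees.

In a search tree, every range of consecutive keys has a unique key of least depth, its *top key*. The top key lies on the path from the root to each key of the range.

**Proposition 1.** We have $(\sigma_1,\sigma_2,\sigma_3,\sigma_4)=(1,\frac32,\frac95,2)$. For $k\ge2$,
$$\sigma_{k-1}\le\sigma_k<\sigma_{k-1}+1\qquad\text{and}\qquad\log_2k-2\le\sigma_k\le\log_2k+1.$$

*Proof.* Clearly $\sigma_1=1$. The following strategies, with trees written as depth vectors, give equal values on both sides of (1).

| $k$ | Hider | Guesser |
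|---|---|---|
| 2 | uniform | $(1,2)$ and $(2,1)$, each with probability $\frac12$ |
| 3 | $(\frac25,\frac15,\frac25)$ | $(2,1,2)$ with probability $\frac35$; $(1,3,2)$ and $(2,3,1)$, each with $\frac15$ |
| 4 | uniform | $(2,1,3,2)$ and $(2,3,1,2)$, each with probability $\frac12$ |

Deleting the largest key increases no depth, so $\sigma_{k-1}\le\sigma_k$. Next, take an optimal random tree on $k-1$ keys. Add key $k$ as a leaf with probability $1/k$, and as the new root otherwise. The old keys now have expected depth at most $\sigma_{k-1}+1-1/k$, and the new key has expected depth less than $2$. Hence $\sigma_k<\sigma_{k-1}+1$.

A balanced tree gives $\sigma_k\le\log_2k+1$. In any tree, fewer than $2^d$ keys have depth at most $d$. The average depth is therefore at least $\sum_{d=0}^{\lfloor\log_2k\rfloor}(1-2^d/k)\ge\log_2k-2$. ∎

**Fact 3 (Knuth [11], Yao [15]).** Let $t_0<\dots<t_q$, and give key $m$ the weight $t_m-t_{m-1}$. Let $c(i,j)$ be the minimum weighted sum of depths of a search tree on the keys $i+1,\dots,j$. Then $c(i,i)=0$ and, for $i<j$,
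$$c(i,j)=t_j-t_i+\min_{i<m\le j}\bigl(c(i,m-1)+c(m,j)\bigr).\tag{2}$$
Moreover, the *quadrangle inequality* $c(i,j)+c(i',j')\le c(i',j)+c(i,j')$ holds whenever $i\le i'\le j\le j'$.

## 3 Lower Bound for Arbitrary Online Algorithms

**Theorem 1.** For every $k\ge2$ there is a constant $c_k>0$ such that, for all $\alpha,\beta,\gamma$ and all $\Lambda\ge1$, every randomized online algorithm with speed-up $\sigma\le\sigma_k$ has competitive ratio at least $c_k\Lambda^{1/k}$.

We first construct a job set that is heavily overloaded, although the jobs whose windows contain any one point in time form a feasible set. Values will be assigned later.

**Lemma 1.** For every $k\ge1$ there are $q\le k$ *phases* $[t_{m-1},t_m)$, with $0=t_0<\dots<t_q=1$, and a job set $G_k$ whose windows are unions of phases, such that:

- (a) for every phase, the jobs whose windows contain it form a feasible set;
- (b) the total work lies between $\sigma_k$ and $k$.

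*Proof.* Take an optimal distribution $\ell$ in (1) and delete its zero entries. Use the remaining $q$ entries, in order, as phase lengths, and define $c$ as in Fact 3. Deleted keys can be reinserted into any tree without changing the depths of the others, so $c(0,q)\ge\sigma_k$.

For $0\le i<j\le q$, create a job with window $[t_i,t_j)$ and work
$$w_{ij}:=c(i,j)-c(i+1,j)-c(i,j-1)+c(i+1,j-1),$$
where $c(i+1,i):=0$. For $j=i+1$ this is $t_j-t_i$. For $j\ge i+2$ it is nonnegative by the quadrangle inequality. Jobs of zero work are omitted. By inclusion–exclusion and induction on $j-i$, the jobs with windows in $[t_i,t_j)$ have total work exactly $c(i,j)$.

Fix a phase $m$ and indices $i<m\le j$. A window in $[t_i,t_j)$ that does not contain phase $m$ lies in $[t_i,t_{m-1})$ or in $[t_m,t_j)$. The jobs with windows in $[t_i,t_j)$ that do contain phase $m$ therefore have total work
$$c(i,j)-c(i,m-1)-c(m,j)\le t_j-t_i,$$
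by (2). Fact 1 gives (a). The total work is $c(0,q)\ge\sigma_k$, and by (a) it is at most $q\le k$. ∎

The set $G_k$ overloads every processor of speed less than $\sigma_k$. To include speed exactly $\sigma_k$, we precede it by a much smaller copy of $G_{k-1}$ and connect the two copies. The difference in scale allows both copies to use the same value densities.

*Proof of Theorem 1.* Set $R:=\Lambda^{1/k}$ and $L:=\max(1,\gamma)$. Let $\omega\in(0,1]$ be the smallest job size or phase length in $G_{k-1}$ and $G_k$. We prove the theorem with
$$c_k:=\frac{\omega}{2k(4k+3)}.$$
No algorithm has ratio below $1$, as shown by a single job of work $1$, value $1$, and window $[0,1)$. We may therefore assume $R\ge2/\omega$.

*The instance.* Let $q\le k-1$ be the number of phases of $G_{k-1}$. There are three groups of jobs.

- The *prelude* is $G_{k-1}$ with times and work scaled by $L$. It occupies $[0,L)$, and its phases are numbered $1,\dots,q$.
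- The *main part* is $G_k$ with times and work scaled by $R^qL$, shifted to start at time $L$. Its phases are numbered from $q+1$ on.
- For each prelude phase there is a *bridge job*. It is released at the start of that phase, its work is the length of that phase, and it is due at the end of phase $q+1$.

The bridge jobs have total work $L$. Phase $q+1$ has length at least $\omega R^qL\ge L$.

A job has *rank* $b$ if it is due at the end of phase $b$. Prelude and bridge jobs of rank $b$ get density $R^bp$, and main jobs of rank $b$ get density $R^{b-q}p$. All densities are at most $R^kp=\delta_{\max}$. Each job of rank $b$ has value at least $\omega R^bpL$, and all jobs of rank $b$ together have value at most $2kR^bpL$.

*The online cost.* By Proposition 1, the total work is at least
$$(\sigma_{k-1}+1)L+\sigma_kR^qL>\sigma\,(L+R^qL).$$
So the algorithm misses a deadline in every run. There are fewer than $2k$ ranks. Hence for some rank $i$, it misses a job of rank $i$ with probability at least $1/(2k)$.

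Let $I_i$ consist of the jobs released strictly before the end of phase $i$. Until that time, the algorithm behaves on $I_i$ as it does on the full instance. Its expected cost on $I_i$ is therefore at least $\omega R^ipL/(2k)$.

*The offline cost.* On $I_i$, reject all jobs of rank less than $i$. Since $R\ge2$, this costs at most $4kR^{i-1}pL$. The window of every other job of $I_i$ contains phase $i$.

- **Case 1:** $i\le q$. By Lemma 1(a), the remaining prelude jobs can be finished in $[0,L)$. Run the bridge jobs in $[L,2L)$. The energy is at most $\gamma+2pL\le3R^{i-1}pL$.
- **Case 2:** $i>q$. No prelude job remains. Run each remaining bridge job during the phase of its release, and finish the remaining main jobs by Lemma 1(a). The energy is at most $\gamma+pL+pR^qL\le3R^{i-1}pL$.

In both cases the offline cost is at most $(4k+3)R^{i-1}pL$. The ratio on $I_i$ is thus at least $c_kR$. ∎

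## 4 Algorithm & Analysis

Fix $K\ge1$ and $\sigma>\sigma_K$. We describe an algorithm $A$ with ratio $O(R)$, where now $R:=\Lambda^{1/(K+1)}$. Choose $\varepsilon\in(0,\frac14]$ with $\sigma_K+4\varepsilon\le(1-2\varepsilon)\sigma$, and set
$$\kappa:=\max(\beta,\beta^{1-1/\alpha}),\qquad\theta:=\varepsilon\min(1,\beta^{1/\alpha}).$$
Job $j$ has *class* $b_j=0$ if $\delta_j\le Rp$. Otherwise its class is the number $b_j\in\{1,\dots,K\}$ with $R^{b_j}p<\delta_j\le R^{b_j+1}p$.

If $\beta,\gamma>0$, let $\tau:=\gamma/\beta$ and call $[n\tau,(n+1)\tau)$ *block* $n$. A job is *long* if its window contains a block, and *short* otherwise. If $\beta\gamma=0$, there are no long jobs.

The algorithm maintains a *plan*, in which several jobs may be processed simultaneously at different rates. Within the plan, we say that $x$ units of job $j$ have value $\delta_jx$. Jobs with $\delta_j<\kappa$ are rejected on arrival. The work of every other job is divided on arrival among three stages, and the plan is the sum of their rates.

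Stage 3 handles overload and is the main new component. Stages 1 and 2 absorb work for which full speed would be wasteful. They adapt familiar tools: procrastination [7], Average Rate [16], and the profitable speed [2, 13].

*Stage 1: Batching.* Let the window of a long job $j$ contain exactly the blocks $n_j,\dots,n'_j$. In each of these blocks, reserve
$$\min\Bigl(\frac{w_j}{n'_j-n_j+1},\ \theta\tau-\operatorname{res}(n_j)\Bigr)$$
units of $j$, where $\operatorname{res}(n)$ is the total reserved so far in block $n$. Reservations are never cancelled.

Every earlier long job $i$ has $n_i\le n_j$, so $\operatorname{res}$ is non-increasing from $n_j$ on. Hence no block ever holds more than $\theta\tau$. If $j$ is not reserved completely, block $n_j$ becomes *full*, meaning that it holds exactly $\theta\tau$.

At the start of block $n$, the *queue* consists of the reserved work of jobs with $n_j\le n$ that has neither been processed nor expired. Work of $j$ *expires* at the end of block $n'_j$. Queued work is *due* if it was reserved in a block up to $n$. Block $n$ is *active* if

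1. at least $\theta\tau$ work is due, or
2. the work that has expired since the last active block (or since time $0$), together with the work that would expire at the end of block $n$, has value at least $\gamma$.

In an active block, the stage processes this queue at speed $2\theta$, due work first, until the queue is empty or the block ends. In other blocks it does nothing.

*Stage 2: Spreading.* Let $w'_j$ be the work of $j$ not reserved in Stage 1. Put
$$\rho_j:=\frac{w'_j}{d_j-r_j},\qquad s_j:=\min\bigl(\varepsilon,\delta_j^{1/(\alpha-1)}\bigr).$$
The stage maintains a profile $u$, initially zero. On arrival of $j$, it adds
$$x_j(t):=\min\bigl(\rho_j,\max(0,s_j-u(t))\bigr)$$
to $u(t)$ for all $t\in[r_j,d_j)$. Thus $u\le\varepsilon$ throughout.

A virtual machine receives $\int x_j$ units of $j$. It runs EDF at speed $u(t)+\theta$ whenever it has work. By Fact 1, it finishes everything it receives.

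The *remainder* of $j$ is $h_j:=w'_j-\int x_j$. It is dropped if $b_j=0$ and passed to Stage 3 otherwise.

*Stage 3: Search Trees.* For each $m\in\{1,\dots,K\}$ there is a *filter*, which sees the remainders of all jobs of class at least $m$. On arrival of such a job $j$, filter $m$ admits the largest amount $g_j^m\le h_j$ for which all amounts it has ever admitted, with their original windows, are feasible. Filters only keep accounts and process nothing.

Put $H_j^0:=0$ and
$$H_j^a:=\min\{h_j,g_j^a,\dots,g_j^{b_j}\}\qquad(1\le a\le b_j+1),$$
so that $H_j^{b_j+1}=h_j$. Split the remainder into *packets* with *labels* $a=1,\dots,b_j+1$ and sizes $H_j^a-H_j^{a-1}$. The packet with label $b_j+1$ is dropped. A packet with label $a\le b_j$ has the *range* $\{a,\dots,b_j\}$ and inherits the window of $j$.

Fix an optimal distribution $\lambda$ for $\sigma_K$, supported on at most $K$ trees. Each node of each of these trees operates a virtual unit-speed EDF machine. In every tree, a copy of each packet that was not dropped goes to the machine at the top key of its range.

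At a time $t$ when some machine is busy, let $a^*(t)$ be the largest label of a packet running on any machine of any tree. A busy machine is *muted* if its current job has class less than $a^*(t)$. Each busy, unmuted machine of tree $\mathcal T$ contributes rate $\lambda_{\mathcal T}$ to its current job in the plan. A muted machine continues its simulation but contributes nothing.

*Sleep Policy.* If $\gamma=0$, the processor is awake exactly when the plan has positive speed. If $\gamma>0$, it applies the usual rent-or-buy rule in every block. It sleeps, skipping the planned work, until the value skipped in this block reaches $\gamma$. It then stays awake until the block ends. For $\beta=0<\gamma$, the whole time axis counts as one block. The three stages proceed as if no work were skipped.

*Execution.* Between releases, the plan and the sleep policy are piecewise constant and known in advance. After the $i$-th release, cut each constant piece into rounds containing at most $2^{-i}\varepsilon\min_jw_j$ work, with the minimum taken over the released jobs.

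Within a round in which the processor is awake, process the planned amounts one after another at the plan's total speed. Each release interrupts at most one round, so job $j$ loses at most $\varepsilon w_j$ work to interruptions. Finally, multiply all speeds by $1/(1-2\varepsilon)$, and idle whenever the chosen job is already finished.

### 4.1 Bounding the Parts of the Cost

Let $O$ be any schedule of maximum speed $1$. Let $C$ be its cost and $V^O_{\rm rej}$ its rejected value. Constants in $O(\cdot)$ depend only on $\alpha$, $K$, and $\varepsilon$.

For $0<s\le1$ we have $P(s)/s\ge\beta$. We also have $P(s)/s\ge\beta^{1-1/\alpha}$, as one sees by comparing $s$ with $\beta^{1/\alpha}$. So job $j$ contributes at least $w_j\min(\delta_j,\kappa)$ to $C$. In particular, the jobs rejected on arrival have total value at most $C$.

From now on we consider only the other jobs, and we let $W$ be their total work. Then
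$$\kappa W\le C,\qquad\theta^{\alpha-1}W\le C,\qquad\text{and, if }\beta>0,\quad\frac{\beta W}{\theta}=\frac{\kappa W}{\varepsilon}\le\frac C\varepsilon.\tag{3}$$
Since $O$ either wakes up or rejects everything,
$$C\ge\min\Bigl(\gamma,\sum_jv_j\Bigr).\tag{4}$$
For $\beta,\gamma>0$, call a block *touched* if $O$ is awake at some time in it. An awake interval of length $x$ costs at least $\gamma+\beta x$ and meets at most $x/\tau+2$ blocks. Therefore
$$\gamma\cdot\#\{\text{touched blocks}\}\le2C.\tag{5}$$

**Lemma 2 (Search Trees).** Stage 3 has total speed at most $\sigma_K$. The work it receives but does not contribute to the plan has value at most $K^3R\,V^O_{\rm rej}$.

*Proof.* We bound the speed, show that the virtual machines meet all deadlines, and then charge the lost work to $O$ through the filters.

*Speed.* Suppose an unmuted machine runs a packet of job $j$ with label $a$ at time $t$. Then $a\le a^*(t)\le b_j$, so the packet's range contains $a^*(t)$. The machine sits at the top key of this range, hence on the path from the root to $a^*(t)$. By (1), the total speed is at most
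$$\sum_{\mathcal T}\lambda_{\mathcal T}\operatorname{depth}_{\mathcal T}(a^*(t))\le\sigma_K.$$

*Deadlines.* A machine at key $m$ receives only packets whose range contains $m$. For a job $j$ of class at least $m$, such packets have total size $H_j^m\le g_j^m$. The machine's input is therefore feasible, and EDF finishes it. As the weights $\lambda_{\mathcal T}$ sum to $1$, work is lost only by dropping and muting.

*Filters.* Let $N_m$ be the total work of the jobs of class at least $m$ that $O$ rejects. We claim that
$$\sum_{j:\,b_j\ge m}(h_j-g_j^m)\le N_m.\tag{6}$$
If $g_j^m<h_j$, then by Fact 1 the window of $j$ lies in an interval $I$ that is *tight*: the admitted amounts with windows in $I$ sum to $|I|$. Tight intervals remain tight. Choose one for each such job and let $U$ be their union. Let $S$ be the set of jobs of class at least $m$ with windows in $U$.

In a unit-speed schedule of the admitted amounts, each tight interval is completely occupied by jobs with windows inside it. Hence $\sum_{j\in S}g_j^m\ge|U|$. On the other hand, the jobs of $S$ finished by $O$ have total work at most $|U|$, so $\sum_{j\in S}h_j\le|U|+N_m$. Jobs outside $S$ contribute nothing to (6), and the claim follows.

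*Lost value.* Let $Q_a$ be the total size of all packets with label $a$, including dropped ones. For $2\le a\le b_j+1$ we have $H_j^{a-1}=\min(H_j^a,g_j^{a-1})$. So the packet of $j$ with label $a$ has size at most $h_j-g_j^{a-1}$, and (6) gives $Q_a\le N_{a-1}$.

No machine is muted while $a^*(t)=1$. Fix $a\ge2$. Whenever $a^*(t)=a$, some machine runs a copy of a packet with label $a$. This happens for a total time of at most $K$ times the size of the undropped packets with label $a$.

During this time, muting removes a total rate of at most $K$. It affects only jobs of class at most $a-1$, whose densities are at most $R^ap$. Dropped packets with label $a$ also have density at most $R^ap$. The total value lost is thus at most
$$K^2\sum_{a=2}^{K+1}R^ap\,Q_a\le K^2R\sum_{m=1}^KR^mp\,N_m\le K^3R\,V^O_{\rm rej}.$$
The last step uses that every job counted in $N_m$ has density at least $R^mp$. ∎

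**Lemma 3 (Spreading).** Stage 2 has dynamic energy $O(C)$, and $\sum_jh_j\min(\delta_j,p)=O(C)$.

*Proof.* Let $u$ be the final profile. Among the jobs whose windows contain $t$, let $D(t)$ be the sum of $\rho_j$ over those finished by $O$. Let $Z(t)$ be the sum of $\delta_j\rho_j$ over the others. Then $\int Z\le C$, and Fact 2 gives $\int D^\alpha=O(C)$.

Fix $t$. A job with $x_j(t)>0$ raises the profile to a level of at most $\min(u(t),s_j)$. It thus increases the $\alpha$-th power of the profile by at most $\alpha\rho_j\min(u(t)^{\alpha-1},\delta_j)$. Summing over the jobs yields
$$u^\alpha\le\alpha Du^{\alpha-1}+\alpha Z.$$
One of the two terms on the right is at least $u^\alpha/2$. Hence $u^\alpha\le(2\alpha D)^\alpha+2\alpha Z$, and $\int u^\alpha=O(C)$.

If $\theta>0$, the machine is busy for at most $W/\theta$ time units. In all cases its dynamic energy is at most $2^{\alpha-1}(\int u^\alpha+\theta^{\alpha-1}W)$, which is $O(C)$ by (3).

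If $x_j(t)<\rho_j$ at a time $t$ in the window of $j$, then $u(t)\ge s_j$. Using also $s_j^{\alpha-1}\le\delta_j$, we get
$$\sum_jh_js_j^{\alpha-1}\le\int(Du^{\alpha-1}+Z)\le\int(D^\alpha+u^\alpha+Z)=O(C).$$
Since $\min(\delta_j,p)\le\min(\delta_j,1)+\beta\le\varepsilon^{1-\alpha}s_j^{\alpha-1}+\kappa$, the second statement follows from (3). ∎

**Lemma 4 (Batching).** Let $\beta,\gamma>0$, and let $M$ be the number of active blocks. Then $\gamma M$, the value of the expired work, and the dynamic energy of Stage 1 are all $O(C)$.

*Proof.* The dynamic energy is at most $(2\theta)^{\alpha-1}W=O(C)$.

By induction, less than $2\theta\tau$ work is due at the start of each block. Indeed, an inactive block leaves less than $\theta\tau$ due work, an active block leaves none, and the next block adds at most $\theta\tau$. Work that is about to expire is due, so nothing expires at the end of an active block.

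At most $W/(\theta\tau)$ active blocks process $\theta\tau$ or more work. By (3), they contribute at most $\beta W/\theta\le C/\varepsilon$ to $\gamma M$. Call the other active blocks *small*. A small block is activated by rule 2 and empties its queue. If a small block exists, the jobs have total value at least $\gamma$, so $\gamma\le C$ by (4).

Consider consecutive small blocks $n'<n$. Since the queue was emptied in block $n'$, the work counted by rule 2 for block $n$ belongs to jobs with $n'<n_j\le n'_j\le n$. These jobs have total value at least $\gamma$, and their windows lie within blocks $n',\dots,n+1$. So either one of these blocks is touched, or $O$ rejects all these jobs.

The job sets of different pairs are disjoint, and each block lies in at most three of the ranges $n',\dots,n+1$. By (5), the small blocks contribute at most $C+6C+C$ to $\gamma M$. Thus $\gamma M\le(8+1/\varepsilon)C$.

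By rule 2, less than $\gamma$ value expires in each maximal run of inactive blocks. All runs but the last are followed by an active block. The expired value is therefore at most $\gamma M+\min(\gamma,\sum_jv_j)$, which is $O(C)$ by (4). ∎

**Lemma 5 (Sleep Policy).** The wake-up energy, the static energy, and the value of the skipped work sum to $O(C)$.

*Proof.* The virtual machines of Stages 2 and 3 together process at most $KW$ work. Each of them runs at speed at least $\theta$ whenever it has work. We distinguish three cases.

**Case 1:** $\gamma=0$. Only static energy arises, and only if $\beta>0$. Stage 1 is not used, so the processor is awake for at most $KW/\theta$ time units. Now apply (3).

**Case 2:** $\beta=0<\gamma$. The sum is at most $2\min(\gamma,\sum_jv_j)\le2C$.

**Case 3:** $\beta,\gamma>0$. Let $Y_n$ be the value of the work planned in block $n$. If $Y_n<\gamma$, the block contributes $Y_n$. Otherwise it contributes at most $\gamma$ each for skipping, waking up, and staying awake. It therefore suffices to show that $\sum_n\min(\gamma,Y_n)=O(C)$.

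First consider a block $n$ in which work of a long job $j$ is planned. If $n$ is not active, this work runs on a machine of Stage 2 or 3. Then $j$ was not reserved completely, so block $n_j$ is full. There are two possibilities.

- If $r_j>(n-1)\tau$, then $n_j\in\{n,n+1\}$. There are at most $W/(\theta\tau)$ full blocks, so this applies to at most $2W/(\theta\tau)$ blocks $n$.
- If $r_j\le(n-1)\tau$, the machine had work throughout block $n-1$ and processed at least $\theta\tau$ units there. This applies to at most $KW/(\theta\tau)$ blocks $n$.

Hence the blocks containing work of long jobs contribute at most $\gamma M+(K+2)\beta W/\theta$. This is $O(C)$ by Lemma 4 and (3).

In every other block $n$, only short jobs are planned, and their windows lie within blocks $n-1,n,n+1$. By (5), the blocks $n$ for which one of these three is touched contribute at most $6C$. For each remaining block, $O$ rejects all jobs planned in it. The plan contains at most $w_j$ units of job $j$, so the values $Y_n$ of these blocks sum to at most $V^O_{\rm rej}$. ∎

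### 4.2 Combining the Bounds

**Theorem 2.** Let $K\ge1$ and $\sigma>\sigma_K$. Given $\Lambda\ge1$, the deterministic algorithm $A$ uses speed at most $\sigma$ and is $O(\Lambda^{1/(K+1)})$-competitive. The constant depends only on $\alpha$, $K$, and $\sigma$.

*Proof.* The three stages have speeds at most $2\theta$, $\varepsilon+\theta$, and $\sigma_K$. Since $\theta\le\varepsilon$, the speed of $A$ is at most $(\sigma_K+4\varepsilon)/(1-2\varepsilon)\le\sigma$.

*Energy.* Jobs of positive class have $\delta_j\ge p\ge1$. By Lemma 3, Stage 3 therefore receives $O(C)$ work. Its speed is at most $\sigma_K$, so its dynamic energy is $O(C)$. Lemmas 3 and 4 give the same bound for the other stages.

Adding the three speed functions costs a factor of at most $3^{\alpha-1}$, and the final acceleration costs a factor of at most $2^\alpha$. Together with Lemma 5, the energy of $A$ is $O(C)$.

*Rejected value.* Let $z_j\le w_j$ be the planned work of $j$ that is not skipped, and put $F:=\sum_j\delta_j(w_j-z_j)$. There are four contributions to $F$.

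- Work expiring in Stage 1 contributes $O(C)$ by Lemma 4.
- Remainders of class $0$ have $\delta_j\le R\min(\delta_j,p)$ and contribute $O(RC)$ by Lemma 3.
- Work lost in Stage 3 contributes $O(RC)$ by Lemma 2.
- Skipped work contributes $O(C)$ by Lemma 5.

Hence $F=O(RC)$. The execution offers job $j$ at least $(z_j-\varepsilon w_j)/(1-2\varepsilon)$ units of work within its window. So $j$ is finished whenever $z_j\ge(1-\varepsilon)w_j$, and each unfinished job contributes more than $\varepsilon v_j$ to $F$. Including the jobs rejected on arrival, $A$ loses value at most $C+F/\varepsilon=O(RC)$. ∎

By Proposition 1, the sequence $(\sigma_k)$ is non-decreasing and unbounded. Theorem 1, together with Theorem 2 for $K=k-1$, gives our main result.

**Corollary 1.** Let $\sigma>1$, and let $k\ge2$ be the index with $\sigma_{k-1}<\sigma\le\sigma_k$. For known $\Lambda\ge1$, the optimal competitive ratio with speed-up $\sigma$ is $\Theta(\Lambda^{1/k})$, for both deterministic and randomized algorithms. This holds for all $\beta,\gamma\ge0$ and $T>0$, with constants depending only on $\alpha$ and $\sigma$. The index satisfies $2^{\sigma-1}\le k<2^{\sigma+2}+1$.

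## 5 Variants of the Model

Unlike the algorithm of [4], algorithm $A$ abandons started jobs and is told the maximum density. Corollary 1 fails if either ability is removed.

**Commitment on Arrival.** An algorithm *commits on arrival* if it irrevocably accepts or rejects each job at its release and finishes all accepted jobs. Its decisions may depend on the entire history.

**Theorem 3.** Let $\sigma\ge1$ and $m:=\lceil\sigma\rceil$. Every randomized algorithm with speed-up $\sigma$ that commits on arrival has ratio at least $\Lambda^{1/m}/(8(m+1))$.

*Proof.* Let $R:=\Lambda^{1/m}$. We may assume $R\ge2$, as the bound is less than $1$ otherwise. Put $L:=\max(1,\gamma)$ and $\eta:=L/(m+1)^2$.

Job $0$ has window $[0,L)$ and density $Rp$. For $1\le i\le m$, job $i$ has window $[i\eta,RL)$ and density $R^ip$. The work of each job equals the length of its window. For every $i\ge0$, the value of job $i$ lies between $R^{i+1}pL/2$ and $R^{i+1}pL$.

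The total work exceeds $mRL\ge\sigma RL$. So some job $i$ is rejected on arrival with probability at least $1/(m+1)$. End the instance after job $i$. The expected online cost is at least $R^{i+1}pL/(2(m+1))$. Finishing only job $i$ costs at most $2R^ipL$ in energy and $2R^ipL$ in rejected value. ∎

For $\sigma>3/2$ we have $\sigma_m<\sigma$. Indeed, $\sigma_2=3/2$, and Proposition 1 gives $\sigma_m\le\frac95+m-3<m-1$ for $m\ge3$. Theorem 2 thus yields ratio $O(\Lambda^{1/(m+1)})$, which is polynomially better than the ratio of any algorithm that commits on arrival.

**Unknown Maximum Density.** For $3/2<\sigma<5/3$, the optimal exponent in Corollary 1 is $1/3$. It cannot be attained without knowing $\Lambda$.

**Theorem 4.** Let $\sigma<5/3$ and $\varphi:=(3-\sqrt5)/2>0.38$. No single randomized algorithm with speed-up $\sigma$, which is not given $\Lambda$, has ratio $o(\Lambda^\varphi)$ as $\Lambda\to\infty$.

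*Proof.* Let $L:=\max(1,\gamma)$ and let $X$ be large. Take five jobs of work $L$ with windows
$$[0,L),\quad[0,2L),\quad[L,2L),\quad[L,3L),\quad[2L,3L).$$
The jobs due at $L$, $2L$, and $3L$ get densities $X^{1-2\varphi}p$, $X^{1-\varphi}p$, and $Xp$, respectively.

Since $5L>3\sigma L$, there is an $i\le3$ such that the algorithm misses a job due at $iL$ with probability at least $1/3$. Keep only the jobs released strictly before $iL$. Among these, the jobs due at $iL$ or later are feasible and can be finished with energy $O(pL)$. Compare with the schedule that does so and rejects the others.

For $i=1$, the instance has $\Lambda=X^{1-\varphi}$ and the ratio is $\Omega(X^{1-2\varphi})$. For $i=2,3$, it has $\Lambda=X$ and the ratio is $\Omega(X^\varphi)$. As $1-2\varphi=\varphi(1-\varphi)$, the ratio is $\Omega(\Lambda^\varphi)$ in each case. ∎

**Lost Value Alone.** Our arguments also apply to the classical overload model of [3, 9, 12], in which energy is free.

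**Theorem 5.** Suppose the cost is the rejected value only, and all densities lie in a known range $[1,\xi]$. For $k\ge2$ and $\sigma_{k-1}<\sigma\le\sigma_k$, the optimal deterministic and randomized competitive ratio with speed-up $\sigma$ is $\Theta(\xi^{1/(k-1)})$. The constants depend only on $\sigma$.

*Proof.* Set $R:=\xi^{1/(k-1)}$ and replace $p$ by $1/R$. The densities $Rp,\dots,R^kp$ used in Theorem 1 then lie in $[1,\xi]$, and its proof applies with the energy terms omitted. For $R<2/\omega$, a single job too large for either processor gives ratio $1$.

For the upper bound, let $K=k-1$. Give each job a class $b_j\in\{1,\dots,K\}$ with $R^{b_j}p\le\delta_j\le R^{b_j+1}p$, and pass it directly to Stage 3 with $h_j=w_j$. The proof of Lemma 2 uses no other property of the classes. The execution step, analyzed as in Theorem 2, then gives ratio at most $K^3R/\varepsilon$. ∎

## 6 Conclusion & Outlook

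For every fixed speed-up $\sigma>1$ and a known density bound, we determined the optimal dependence on the value density in speed-bounded, profit-oriented scheduling. The exponent changes only at the values of the number guessing game. Once densities are measured relative to $P(T)/T$, static power and wake-up costs affect the optimal ratio only by constant factors.

Theorems 3 and 4 are lower bounds only. The exact exponents for committing algorithms and for an unknown density bound remain to be found. Our constants also grow as $\sigma$ approaches a threshold from above, and it would be interesting to describe this transition when $\sigma-\sigma_k$ tends to zero as $\Lambda$ grows.
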